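# Submodular Function Minimization with $\tilde O(n+M^{13})$ Oracle Calls

Claude

*Autonomous unpublished manuscript*

An integer-valued submodular function on an $n$-element set, whose values are known to lie between $-M$ and $M$, can be minimized by a randomized algorithm using $\tilde O(n+M^{13})$ evaluations and a polynomial amount of other work. The number of evaluations is optimal up to logarithmic factors when $2\le M\le n^{1/13}$.

## 1. Introduction

Throughout, $E$ is a set of $n$ elements. A function $g$ on its subsets is called *submodular* when

$$g(A\cup B)+g(A\cap B)\le g(A)+g(B)$$

holds for every two subsets $A,B$. Cut capacities and matroid ranks have this property. The minimum cut problem and the dual of the matroid intersection problem are instances of minimizing such a function; see Lovász [16].

We work in the oracle model, where information about $g$ is obtained by asking for its value on a chosen set. We assume that $g$ is integer-valued and that we are given a positive integer $M$ with $|g(A)|\le M$ for all $A$. The notation $\tilde O$ suppresses a fixed power of $\log(nM)$.

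The first polynomial algorithm, due to Grötschel, Lovász, and Schrijver [10], used the ellipsoid method. Cunningham [4] gave an augmenting path algorithm with the pseudo-polynomial time bound $O(Mn^6\log Mn)$. Combinatorial polynomial algorithms were later found by Schrijver [18] and by Iwata, Fleischer, and Fujishige [11]. Lee, Sidford, and Wong [13] reduced the number of oracle calls to $O(n^2\log nM)$, and Ene and Nguyen [7] recently obtained $O(n^2\log n)$ for arbitrary function values.

Pseudo-polynomial algorithms have achieved a better dependence on $n$. Chakrabarty, Lee, Sidford, and Wong [2] gave a deterministic one making $O(nM^3\log n)$ calls. The closest earlier result that we know is the randomized algorithm of Axelrod, Liu, and Sidford [1], which makes $\tilde O(nM^2)$ calls. These bounds multiply $n$ by a power of $M$. We show that this factor can be replaced by an additive term.

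**Theorem 1.1.** *There is a randomized algorithm which, given $M$ and an oracle for an integer-valued submodular function $g$ with $|g|\le M$, makes $\tilde O(n+M^{13})$ oracle calls and finds a minimizer of $g$ with probability at least $1-1/n$. Its other work consists of a number of arithmetic operations and comparisons polynomial in $n$ and $M$.*

For $M\le n^{1/13}$ the bound is $\tilde O(n)$, and $\Omega(n)$ calls are needed already for $M=2$ (Section 6). The improvement concerns oracle calls, not the other work, and it disappears when $M$ is a large power of $n$.

The algorithm moves the elements along the real line for $O(M)$ rounds, so as to decrease a smoothed Lovász extension. As in Clarkson's method for linear programming [3], it optimizes only over a random sample and a few exceptional elements. Every other element is kept at a position where its marginal value is zero. That position is predicted from the motion of the sample, and the element is examined individually only when the prediction fails. The main point, proved in Section 3, is that a sampled element whose motion is hard to predict can be given more room at almost no cost. This leads to a polylogarithmic number of failures per element, on average, apart from the additive term.

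## 2. Preliminaries

If $n$ is below a constant, or $n<(2M)^5$, the algorithm of [2] makes $\tilde O(M^8)$ calls. We therefore assume that $n$ is large and $n\ge(2M)^5$. "With high probability" means with probability at least $1-n^{-c}$, for any prescribed constant $c$. We begin with a known normalization; see [5, 7].

**Lemma 2.1.** *Suppose that $g(A)\le\min(g(\emptyset),g(E))$. Put $f(\emptyset)=f(E)=0$, and $f(S)=g(S)-g(A)$ for all other $S$. Then $f$ is submodular and $\min f=\min g-g(A)$.*

**Proof.** For two incomparable sets, $\emptyset$ and $E$ occur in the submodular inequality only on its smaller side, and we have lowered the values of $g-g(A)$ there. The second assertion is clear. ∎

We rename $2M$ as $M$. From now on, $f$ is integer-valued and submodular, with

$$f(\emptyset)=f(E)=0,\qquad |f|\le M,\qquad 2\le M\le n^{1/5}.$$

Sections 3–5 prove the following result.

**Theorem 2.2.** *There is an algorithm which, given $f$ and an integer $a$ with $1\le a\le M$, makes $\tilde O(n+M^{13})$ calls and polynomially many other operations, and returns a set $S$. If $a\le-\min f<2a$, then $f(S)\le-a/24$ with probability at least $1/50$.*

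To deduce Theorem 1.1, start with the better of $\emptyset$ and $E$ as $A$. Run this algorithm $O(\log n)$ times for every power of two $a\le M$, and replace $A$ by the best set found if it is better. With high probability this multiplies $g(A)-\min g$ by at most $47/48$. By integrality, $O(\log M)$ such stages suffice.

Write $\partial_if(S)=f(S\cup\{i\})-f(S\setminus\{i\})$; this does not increase when $S$ grows. The *greedy vector* $v$ of an ordering of $E$ has $v_i=\partial_if(S)$, where $S$ is the set of predecessors of $i$. The *Lovász extension* is

$$\hat f(y)=\int_{-\infty}^{\infty}f(\{i:y_i\ge\ell\})\,d\ell,\qquad y\in\mathbf R^E.$$

By [6, 16], $\hat f(y)$ is the maximum of $v\cdot y$ over greedy vectors, and it is attained by any ordering along which $y$ is non-increasing. Also $v(S)\le f(S)$ for all $S$ and $v(E)=0$, where $v(S)$ denotes $\sum_{i\in S}v_i$. Hence $\|v\|_1\le2M$.

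It follows that $\hat f$ is convex, subadditive, and $2M$-Lipschitz in the maximum norm. It is *shift-invariant*, meaning unchanged when a constant is added to all coordinates. The integral also shows that it is submodular on $\mathbf R^E$, that is, $\hat f(y\vee y')+\hat f(y\wedge y')\le\hat f(y)+\hat f(y')$.

For disjoint sets $B,C$, an element $i\notin B\cup C$ is *null for* $(B,C)$ if

$$\partial_if(B)\le0\le\partial_if(E\setminus C).$$

Equivalently, $\partial_if(S)=0$ whenever $B\subseteq S\subseteq E\setminus C$. Part (b) below should be compared with [1], where the greedy vector of a specially chosen ordering is found with $\tilde O(M^2)$ calls.

**Lemma 2.3.** *The following can be done with high probability.*

(a) *Given $A\subseteq E\setminus(B\cup C)$, list its elements that are not null for $(B,C)$, using $\tilde O(r+1)$ calls if there are $r$ of them.*

(b) *Compute the greedy vector of a given ordering, using $\tilde O(M)$ calls.*

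**Proof.** Say that $A'\subseteq A$ *passes* if $f(B\cup A')=f(B)$ and $f(E\setminus(C\cup A'))=f(E\setminus C)$. If all elements of $A$ are null, every subset passes. The function

$$I(A')=f(B\cup A')+f(E\setminus(C\cup A'))-f(B)-f(E\setminus C)$$

on subsets of $E\setminus(B\cup C)$ is non-negative, submodular, and invariant under complementation.

Suppose that $i\notin A'$ and that both $A'$ and $A'\cup\{i\}$ pass. Then $I(\{i\})\le I(A'\cup\{i\})+I(A')=0$. Thus $\partial_if$ is constant between $B$ and $E\setminus C$. It vanishes at $B\cup A'$, so $i$ is null. Consequently, if $A$ contains a non-null element, a random subset fails with probability at least $1/2$. So $O(\log n)$ calls test whether all of $A$ is null, and recursive bisection gives (a).

For (b), bisect the ordering recursively. For each segment, test whether all its elements are null for $(B,C)$, where $B$ precedes the segment and $C$ follows it. If so, its entries are zero. If not, bisect it, or evaluate its entry if it is a singleton.

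A segment failing the test can be reordered internally so as to have a non-zero entry. This can be done simultaneously for all such segments at one depth. Since greedy vectors have at most $2M$ non-zero entries, at most $2M$ segments fail at each depth. ∎

The next lemma is a version of the Sudakov–Fernique inequality [9], with the usual interpolation proof. For related comparisons involving supermodular functions, see Müller [17].

**Lemma 2.4.** *Let $\Phi:\mathbf R^E\to\mathbf R$ be Lipschitz, submodular, and shift-invariant. Let $\psi,\zeta$ be Gaussian vectors with the same mean, such that $\operatorname{Var}(\psi_i-\psi_j)\le\operatorname{Var}(\zeta_i-\zeta_j)$ for all $i,j$. Then $\mathbb E\Phi(\psi)\le\mathbb E\Phi(\zeta)$.*

**Proof.** By translation and mollification, we may assume that the mean is zero and that $\Phi$ is smooth with bounded derivatives. Take $\psi,\zeta$ independent. The Hessian of $\Phi$ has non-positive off-diagonal entries and zero row sums. With $y(t)=\sqrt t\,\zeta+\sqrt{1-t}\,\psi$, Gaussian integration by parts therefore gives

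$$\frac d{dt}\mathbb E\Phi(y(t))=-\frac14\sum_{i\ne j}\big(\operatorname{Var}(\zeta_i-\zeta_j)-\operatorname{Var}(\psi_i-\psi_j)\big)\,\mathbb E\,\Phi_{ij}(y(t))\ge0.\qquad∎$$

Submodular functions with few values are close to functions of few variables; see Feldman and Vondrák [8]. We need a variant for dependent variables, proved by a greedy selection in the same spirit.

**Lemma 2.5.** *Let $S\subseteq E$ be a random set, and let a fixed set $U\subseteq E$ be partitioned into clusters. Suppose that each $i\in U$ has events $H_i^+,H_i^-$ of probability $1/4$, implying $i\in S$ and $i\notin S$ respectively. Suppose also that the families of events belonging to different clusters are mutually independent.*

*For $0<\varepsilon<1$, one can delete at most $32M^2/\varepsilon$ clusters so that the remaining set $U'$ has the following property. With probability at least $1-\varepsilon$, $f(S')=f(S)$ for every $S'$ agreeing with $S$ outside $U'$.*

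**Proof.** Put $p=\varepsilon/(4M)$. We build a random set $B\subseteq S$, starting from $\emptyset$. While some $j$ in an unused cluster has $\Pr(\partial_jf(B)>0)>p$, mark its cluster as used, and add $j$ to $B$ on the event that $H_j^+$ occurs and $\partial_jf(B)>0$. The sequence of elements $j$ is deterministic. By independence and integrality, each step raises $\mathbb Ef(B)$ by at least $p/4$. Thus at most $4M/p$ clusters are used.

Build $C\subseteq E\setminus S$ in the same way, from the function $f(E\setminus\cdot)$ and the events $H_j^-$. Delete the clusters used in either construction. Each $i\in U'$ is then null for $(B,C)$ with probability at least $1-2p$.

Next, form a fixed set $B'\subseteq U'$ by adding elements of positive marginal value for as long as possible. Then $|B'|\le M$, and $\partial_if(B')\le0$ for $i\in U'\setminus B'$. Form $C'$ likewise for $f(E\setminus\cdot)$. With probability at least $1-4Mp=1-\varepsilon$, all elements of $B'\cup C'$ are null for $(B,C)$. In that case every other $i\in U'$ satisfies

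$$\partial_if(B)=\partial_if(B\cup B')\le\partial_if(B')\le0,$$

and symmetrically $\partial_if(E\setminus C)\ge0$. So all of $U'$ is null for $(B,C)$. Since $B\subseteq S\subseteq E\setminus C$, the result follows. ∎

## 3. Increasing the widths

Let $T=2^K$ be the power of two with $128M\le T<256M$, and let $\eta=1/(16K)$. For a vector $x$ of *positions* and a vector $w\ge0$ of *widths*, define

$$F(x,w)=\mathbb E\,\hat f(x+w\circ u),$$

where $u$ is uniform on $\{-1,1\}^E$ and $\circ$ is the coordinatewise product. The function $F$ is convex in $(x,w)$.

Suppose that several directions all decrease $F$. We show that the elements which these directions separate from almost all others can be widened, while retaining nearly all of the decrease.

**Theorem 3.1.** *Let $\|x\|_\infty\le3T$, $0\le w\le T+8$, $N=2^k\le T$, and $\theta\ge0$. Suppose that $z^1,\dots,z^N\in[0,1]^E$ satisfy $F(x+z^t,w)\le F(x,w)-\theta$, and put*

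$$D(i,j)=\frac1N\sum_t|z_i^t-z_j^t|.$$

*Let $0<\rho\le1$. Let $Y$ be a set such that each $i\in Y$ has $w_i\ge8$ and has at most $m$ elements of $Y$ within distance $\rho$.*

*Then there exist a vector $\bar z$, equal to $1-\eta$ times a convex combination of the $z^t$, a set $A\subseteq Y$, and a number $0<\sigma\le1$ with $\rho/\sigma=\tilde O(1)$, such that*

$$F(x+\bar z,\,w+\sigma\mathbf 1_A)\le F(x,w)-(1-2\eta)\theta+2\eta,\tag{1}$$

$$\sum_{i\in A}\frac1{w_i}\ge\frac12\sum_{i\in Y}\frac1{w_i}-\tilde O(M^6)\,m.\tag{2}$$

**Proof.** *Weights on the directions.* Put $d=\lceil2\ln n\rceil$ and $\Lambda=(k+1)^2d$. We first find $\lambda_t\ge0$, with sum one, such that

$$\max_t\lambda_t|z_i^t-z_j^t|\ge D(i,j)/\Lambda\qquad(i,j\in E).\tag{3}$$

For each $b=0,\dots,k$, draw $d2^{k-b}$ indices independently and uniformly, giving each draw weight $2^{b-k}/((k+1)d)$. Let $\lambda_t$ be the total weight of index $t$.

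For a fixed pair $i,j$, arrange the numbers $|z_i^t-z_j^t|$ as $e_1\ge\dots\ge e_N$. Their sum is at most $\sum_b2^be_{2^b}$, so $2^{b-k}e_{2^b}\ge D(i,j)/(k+1)$ for some $b$. The draws for this $b$ miss the $2^b$ largest numbers with probability at most $e^{-d}\le n^{-2}$. Hence some outcome satisfies (3) for all pairs.

Put $\Phi(z)=F(x+z,w)-F(x,w)$ and $\kappa=\eta/\ln n$. With independent standard Gaussians $\gamma_t$, let

$$\zeta=\sum_t\lambda_t(1-\eta+\kappa\gamma_t)z^t,\qquad\bar z=\mathbb E\zeta.$$

If each $\gamma_t$ is truncated to $[-\ln n,\ln n]$, the coefficient of $z^t$ lies between $(1-2\eta)\lambda_t$ and $\lambda_t$. Convexity and $\Phi(0)=0$ then give a value of $\Phi$ at most $-(1-2\eta)\theta$. Truncation changes the expectation by at most $2M\kappa e^{-(\ln n)^2/2}\le\eta$. Therefore

$$\mathbb E\Phi(\zeta)\le-(1-2\eta)\theta+\eta,\qquad\operatorname{Var}(\zeta_i-\zeta_j)\ge(\kappa D(i,j)/\Lambda)^2.\tag{4}$$

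*Clusters.* We use region growing [14], giving $i\in Y$ weight $1/w_i$. Let $h=\rho/\lceil\log_2(n(T+8))\rceil$. Choose a remaining element of $Y$. Take the least integer $r\ge0$ for which the remaining elements within distance $(r+1)h$ of it have at most twice the weight of those within distance $rh$. Declare the smaller set a cluster, remove the larger set, and repeat.

Weights lie between $1/(T+8)$ and $1$, so $rh\le\rho$. Thus each cluster has at most $m$ elements. Distinct clusters are more than $h$ apart, and together they carry at least half the weight of $Y$.

*Independent noise on the clusters.* For a cluster $Q$, define $\varphi_Q(i)=\max(0,h/2-D(i,Q))$ for all $i\in E$. These functions are $1$-Lipschitz and have disjoint supports. Hence $\sum_Q(\varphi_Q(i)-\varphi_Q(j))^2\le2D(i,j)^2$. With independent standard Gaussians $\gamma_Q$, let

$$\psi=\bar z+\frac\kappa{2\Lambda}\sum_Q\gamma_Q\varphi_Q.$$

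By (4) and Lemma 2.4, $\mathbb E\Phi(\psi)\le\mathbb E\Phi(\zeta)$.

Let $\chi_Q$ be the sign of $\gamma_Q$, and let $\psi'$ be the conditional expectation of $\psi$ given these signs. Jensen's inequality gives $\mathbb E\Phi(\psi')\le\mathbb E\Phi(\psi)$. For $i\in Q$ we have $\psi_i'=\bar z_i+\sigma\chi_Q$, where

$$\sigma=\sqrt{2/\pi}\;\frac{\kappa h}{4\Lambda}.$$

This $\sigma$ has the required size. With $u$ independent of the signs, the vector $y=x+\psi'+w\circ u$ satisfies

$$\mathbb E\hat f(y)\le F(x,w)-(1-2\eta)\theta+\eta.\tag{5}$$

*Turning the noise into width.* Put $c=x+\bar z$, $\delta=\eta/(8M)$, and $\varepsilon=\eta/(44TM)$. For $\ell\in\delta\mathbf Z$, let $U_\ell$ consist of the clustered elements $i$ with

$$c_i-w_i-\sigma<\ell\le c_i+w_i+\sigma.$$

Only values $\ell\in[-5T,5T]$ can occur, so at most $11T/\delta$ of these sets are non-empty.

For each of them apply Lemma 2.5 to $S=\{i:y_i\ge\ell\}$. For $i\in Q\cap U_\ell$, take $H_i^\pm$ to be the event $u_i=\chi_Q=\pm1$. Let $A$ be the union of the clusters deleted in none of these applications. At most $(11T/\delta)(32M^2/\varepsilon)=\tilde O(M^6)$ clusters are lost, which proves (2).

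Define $y_i'=c_i+(w_i+\sigma)u_i$ for $i\in A$, and $y_i'=y_i$ otherwise. The level sets of $y$ and $y'$ at $\ell\in\delta\mathbf Z$ differ only within $A\cap U_\ell$. They therefore have the same value with probability at least $1-\varepsilon$. Rounding both vectors down to multiples of $\delta$ and using the integral formula, we obtain

$$\mathbb E\hat f(y')-\mathbb E\hat f(y)\le4M\delta+\delta\cdot\frac{11T}\delta\cdot2M\varepsilon=\eta.$$

Finally, $\mathbb E(y'\mid u)=c+(w+\sigma\mathbf 1_A)\circ u$. Jensen's inequality and (5) give (1). ∎

## 4. The algorithm

We now describe the algorithm of Theorem 2.2, assuming that $a\le-\min f<2a$. Its randomized subroutines are used polynomially often, and each is correct with high probability. We analyze an ideal run, in which any wrong answer is replaced by a correct one. It differs from the real run with probability $o(1)$.

Choose $R\subseteq E$ by including each element independently with probability $q=M^{-4}$. With high probability, $1\le|R|\le2qn$. Start with $x=0$ and $w=8\cdot\mathbf 1_R$. We maintain a set $P\subseteq R$ of *pinned* elements, initially empty, and call the elements of $R\setminus P$ *live*. Only live elements have positive width.

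A *level* is an integer $p$ with $0\le p\le T$. Put

$$B_p=\{j\in P:x_j\ge p+2\},\qquad C_p=\{j\in P:x_j\le p-2\}.$$

Level $p$ is *safe* for $i\in E$ if $\partial_if(B_p)\le0\le\partial_if(E\setminus C_p)$. The first inequality holds on an initial segment of the levels, and the second on a final segment. So the safe levels of $i$ form an interval, possibly empty, which binary search finds with $O(\log T)$ calls.

There are rounds $t=1,\dots,T-1$. For $0\le k<K$, *phase* $k$ consists of the rounds with $2^k\le t<2^{k+1}$. Put $\theta_k=a(1/2+8\eta k)$, and note that $\theta_k+4\eta a\le a$. Each round has three steps.

**Step 1.** Scan the live elements once. Pin $j$ if, for some level $p$,

$$x_j+w_j\ge p+2\ \text{ and }\ \partial_jf(B_p)>0,$$

or

$$x_j-w_j\le p-2\ \text{ and }\ \partial_jf(E\setminus C_p)<0.$$

To *pin* $j$, replace $x_j$ by $x_j+w_j$ or $x_j-w_j$ with equal probabilities, set $w_j=0$, and add $j$ to $P$. The sets $B_p,C_p$ only grow during the scan. Hence, at its end,

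$$\text{every level $p$ with $|p-x_j|\le w_j-2$ is safe for the live element $j$.}\tag{6}$$

**Step 2.** *Place* each $i\notin R$ that has a safe level, by setting $x_i$ equal to such a level. The other elements outside $R$ keep their positions and are called *exceptional* from then on. Let $W$ consist of $R$ and the exceptional elements. The implementation of this step is given in Section 5.

**Step 3.** Denote the current vectors by $x^t,w^t$. Consider pairs $(z,\omega)$ of vectors in $[0,1]^E$, with $\omega$ vanishing outside the live elements, and define

$$G_t(z,\omega)=F(x^t+z,w^t+\omega)-F(x^t,w^t).$$

The *value* of a pair is $\sum\omega_i/w_i^t$, summed over the live elements. Each completed phase has a *reference round*, defined below. A pair is *$\theta$-admissible* in round $t$ if $G_t(z,\omega)\le-\theta$ and $G_s(z,0)\le-\theta$ for the reference round $s$ of every earlier phase.

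In phase $k$, find a $\theta_k$-admissible pair $(z^t,\omega^t)$ whose value $\alpha_t$ satisfies the following:

$$\text{every $(\theta_k+4\eta a)$-admissible pair has value at most $2\alpha_t+|R|/T$.}\tag{7}$$

Add $z^t$ to $x$ and $\omega^t$ to $w$. At the end of a phase, choose as its reference round one in which $\alpha_t$ was least.

After the last round, draw $u$ and round $y=x+w\circ u$ down to an integer vector. Return its best level set $S$, allowing $S=\emptyset$. Throughout the run, $w\le T+8$ and all numbers $x_i\pm w_i$ lie in $[-T-8,2T+8]$. In particular, this last operation takes $O(T)$ calls.

**Lemma 4.1.** *Step 2 does not increase $F$. Moreover, $G_t(z,\omega)$ does not depend on $z_i$ for the elements $i$ placed in round $t$.*

**Proof.** Fix $u$ and a pair $(z,\omega)$, and let $y=x^t+z+(w^t+\omega)\circ u$. If $i$ was placed at $p$, then $p\le y_i\le p+1$. The coordinates of $y$ on $B_p$ are at least $p+2$, and those on $C_p$ are at most $p-1$. A greedy vector $v$ attaining $\hat f(y)$ by a non-increasing ordering therefore has $v_i=0$.

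Thus $\hat f(y)=v\cdot y'\le\hat f(y')$ whenever $y'$ differs from $y$ only on placed elements. Taking $z=\omega=0$ proves the first assertion. Applying the inequality in both directions to two choices of $z$ proves the second. ∎

**Lemma 4.2.** *Step 3 can be carried out, with high probability, using $\tilde O(|W|M^3)$ calls.*

**Proof.** If $S^*$ minimizes $f$, then $(\mathbf 1_{S^*},0)$ is $a$-admissible, by subadditivity of $\hat f$. By Lemma 4.1 we may restrict $z$ to vanish outside $W$. For a number $\alpha$, let $\mathcal K_\alpha$ be the set of such pairs having value at least $\alpha$. This is a convex set of diameter at most $\sqrt{2|W|}$.

Let $\Gamma_1,\dots,\Gamma_r$, where $r\le K$, be the functions of $\xi=(z,\omega)$ in the definition of admissibility. Each $\Gamma_s(\xi)$ is the expectation of a convex function $\Gamma_s(\xi,u)$, of absolute value at most $4M$. By Lemma 2.3(b), the value of $\Gamma_s(\xi,u)$ and a subgradient of Euclidean norm at most $3M$ cost $\tilde O(M)$ calls.

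We use the following result of Zinkevich [19]. Suppose that $J$ convex losses, with subgradients of norm at most $\lambda$, are presented successively on a compact convex set of diameter $\Delta$. Projected subgradient descent chooses each point before seeing its loss function, and its total loss exceeds that of any fixed point by $O(\Delta\lambda\sqrt J)$.

Use this method both to choose $\xi_j\in\mathcal K_\alpha$ and to choose a probability vector $\mu_j$ on $\{1,\dots,r\}$. They respectively minimize and maximize $\sum_s\mu_s\Gamma_s(\xi,u_j)$, where the $u_j$ are independent. Let $\xi^*$ minimize $\max_s\Gamma_s$ on $\mathcal K_\alpha$. Adding the two guarantees gives, for every $s$,

$$\sum_j\Gamma_s(\xi_j,u_j)\le\sum_j\sum_{s'}\mu_{j,s'}\Gamma_{s'}(\xi^*,u_j)+O\big(M\sqrt{(|W|+K)J}\big).$$

By Azuma's inequality and convexity, the average $\bar\xi$ of the $\xi_j$ satisfies, with high probability,

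$$\max_s\Gamma_s(\bar\xi)\le\max_s\Gamma_s(\xi^*)+O\big(M\sqrt{(|W|+\log n)/J}\big).$$

Take $J=\tilde O(|W|M^2)$, making the error at most $\eta$. Estimate $\max_s\Gamma_s(\bar\xi)$ within $\eta$ from $\tilde O(M^2)$ further samples, and accept $\bar\xi$ if the estimate is at most $-\theta_k-\eta$. An accepted pair is $\theta_k$-admissible. Acceptance occurs whenever $\mathcal K_\alpha$ contains a $(\theta_k+4\eta a)$-admissible pair.

Do this for $\alpha=0$ and for $\alpha=2^b|R|/T$, $0\le b\le K$, skipping empty sets $\mathcal K_\alpha$. The pair accepted for the largest $\alpha$ satisfies (7). ∎

**Lemma 4.3.** *The ideal run returns a set with $f(S)\le-a/24$ with probability at least $1/48$.*

**Proof.** Initially $F\le16M$. Pinning preserves the expectation of $F$, Step 2 does not increase $F$, and Step 3 decreases it by at least $a/2$. The final rounding costs at most $2M$, so

$$\mathbb E\hat f(\lfloor y\rfloor)\le18M-(T-1)a/2\le-Ta/3.$$

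The number $\hat f(\lfloor y\rfloor)$ is a sum of values of at most $4T$ level sets, and $f(S)\le0$. Hence $4Tf(S)\le\hat f(\lfloor y\rfloor)$, and $\mathbb Ef(S)\le-a/12$. Since $-2a<f(S)\le0$, the assertion follows. ∎

## 5. Counting the oracle calls

We implement Step 2 by the halving method of on-line learning [15]. For $c\in R$, put $X_c^t=z_c^1+\dots+z_c^{t-1}$. While $c$ is live, this is its position in round $t$. A *predictor* is a pair $(c,b)$, where $c\in R$ and $b$ is an integer with $|b|\le T$. In round $t$ it names the level nearest to $\lfloor X_c^t\rfloor+b$.

Each $i\notin R$ keeps a list of predictors, initially containing all of them. In each round it proposes a median of the levels named by its list. For each level $p$, use Lemma 2.3(a) to find the elements proposing $p$ for which $p$ is unsafe. We say that these elements make a *mistake*. All other elements are placed as proposed.

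After a mistake, find the safe interval of $i$ by binary search, and place $i$ if the interval is non-empty. Delete from its list every predictor naming an unsafe level. If the list becomes empty, refill it.

For any $i\in E$, let $\tau(i)$ be the least number of intervals into which the rounds can be divided, so that each interval is a single round or has a predictor that is safe for $i$ throughout. The list of $i$ is refilled at most once during each such interval. Every mistake at least halves the list, because the safe levels lie on one side of the median. Thus $i$ makes $O(\tau(i)\log n)$ mistakes, and all executions of Step 2 together use

$$\tilde O\Big(T^2+\sum_{i\in E}\tau(i)\Big)\tag{8}$$

calls. We first bound the sum over $R$, and then pass to $E$. From here on, $P$ is the final set of pinned elements.

**Lemma 5.1.** *With high probability, $|P|\le m_0$, for a fixed number $m_0=O(M^3+\log n)$.*

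**Proof.** When $j$ is pinned, select one condition responsible for this. Call the pinning a success if it puts $j$ into the set $B_p$ or $C_p$ occurring in that condition. Given the past, this has probability at least $1/2$.

Within one round, the successive successes $j_1,j_2,\dots$ for $B_p$ satisfy $\partial_{j_r}f(\{j_1,\dots,j_{r-1}\})\ge1$, by submodularity. There are therefore at most $M$ of them. The same holds for $C_p$, using $f(E\setminus\cdot)$. So the run has at most $2T(T+1)M$ successes, and a Chernoff bound completes the proof. ∎

For $Z\subseteq R$, define $\tau_Z(i)$ like $\tau(i)$, but allowing only predictors $(c,b)$ with $c\in Z$. Clearly $\tau\le\tau_Z$.

**Lemma 5.2.** *For every outcome of the ideal run there is a set $Z\subseteq R$, with $|Z|=\tilde O(M^7)$, such that*

$$\sum_{i\in R}\tau_Z(i)\le\tilde O(|R|)+T|P|.$$

**Proof.** Each element of $P$ contributes at most $T$, and phase $0$ is a single round. Fix a phase $k\ge1$, having $N=2^k$ rounds. Define $D$ as in Theorem 3.1 from the vectors $z^t$ of this phase. Let $s$ be the reference round of phase $k-1$.

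Since $r\le2\ln(1+r)$ for $0\le r\le1$, and live widths grow from $8$ to at most $T+8$, we have $\sum_t\alpha_t\le2|R|\ln T$. Phase $k-1$ has $N/2$ rounds, so

$$\alpha_s\le4|R|\ln T/N.\tag{9}$$

For $\rho\in\{1,1/2,\dots,1/T\}$, call $i\in R$ *$\rho$-crowded* if more than $m=|R|/M^7$ elements of $R$ lie within distance $\rho$ of it. Let $Y_\rho$ consist of the elements of $R\setminus P$ that are not $\rho$-crowded.

Every $z^t$ of phase $k$ satisfies $G_s(z^t,0)\le-\theta_k$. We may therefore apply Theorem 3.1 to $x^s,w^s,\theta_k$, and $Y_\rho$. By (1) and $\theta_k\le a$,

$$G_s(\bar z,\sigma\mathbf 1_A)\le-\theta_k+4\eta a=-(\theta_{k-1}+4\eta a).$$

For each reference round $s'$ preceding $s$, we also have $G_{s'}(z^t,0)\le-\theta_k$. Convexity gives $G_{s'}(\bar z,0)\le-(1-\eta)\theta_k$. Thus $(\bar z,\sigma\mathbf 1_A)$ was $(\theta_{k-1}+4\eta a)$-admissible in round $s$. By (7) and (9), its value is $\tilde O(|R|/N)$. Now (2) and $N<256M$ give

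$$\sum_{i\in Y_\rho}\frac\rho{w_i^s}\le\tilde O(|R|/N)+\tilde O(M^6)\frac{|R|}{M^7}=\tilde O(|R|/N).\tag{10}$$

For each $\rho$, put into $Z$ a maximal set of $\rho$-crowded elements at pairwise distances greater than $2\rho$. Their balls of radius $\rho$ are disjoint, so there are fewer than $M^7$ of them. Over all phases and radii, $|Z|=\tilde O(M^7)$.

Let $i\in R\setminus P$. It is $1$-crowded; let $\rho_i$ be the least of our radii for which it is crowded. Some $c\in Z$ has $D(i,c)\le2\rho_i$. The total variation of $X_i^t-X_c^t$ during the phase is then at most $2N\rho_i$. Hence the phase can be divided into at most

$$1+4N\rho_i/w_i^s\tag{11}$$

intervals, on each of which this difference stays within $w_i^s/2$ of its initial value.

On such an interval, take $b$ to be the initial value of $\lfloor X_i^t\rfloor-\lfloor X_c^t\rfloor$. The level named by $(c,b)$ differs from $x_i^t=X_i^t$ by at most

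$$w_i^s/2+2\le w_i^s-2\le w_i^t-2.$$

It is therefore safe, by (6).

If $\rho_i=1/T$, then (11) is at most $2$. Otherwise $i\in Y_{\rho_i/2}$. By (10), the sum of (11) over $R\setminus P$ is $\tilde O(|R|)$. Summing over the phases proves the lemma. ∎

**Lemma 5.3.** *With high probability, there are $\tilde O(M^8)$ exceptional elements, and $\sum_{i\in E}\tau(i)=\tilde O(n+M^{13})$.*

**Proof.** For a fixed function $\phi:E\to[0,1]$, independence gives $\mathbb Ee^{-\phi(R)}\le e^{-q\phi(E)/2}$. Let $\mathcal F$ be any family of such functions, fixed before $R$ is chosen. By Markov's inequality and a union bound, with high probability all $\phi\in\mathcal F$ satisfy

$$\phi(E)\le\frac2q\big(\phi(R)+\ln|\mathcal F|+O(\log n)\big).\tag{12}$$

This allows us to choose $\phi\in\mathcal F$ after seeing the run.

Assume that $|P|\le m_0$. The sets $B_p,C_p$, as they stand after Step 1 in all the rounds, are specified by a short record. It lists at most $m_0$ elements. For each of them and each round, it gives the initial segment of levels $p$ for which the element belongs to $B_p$, and the final segment for which it belongs to $C_p$. The logarithm of the number of possible records is

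$$O\big(m_0(\log n+T\log T)\big)=\tilde O(M^4).$$

As $f$ is fixed, a record determines the safe levels of every element in every round.

First let $\phi(i)$ indicate that $i$ has no safe level in some round. This function is determined by the record. By (6), it vanishes on $R\setminus P$. So (12) gives $\phi(E)=\tilde O(M^8)$.

Next extend the record by the sequences $(\lfloor X_c^t\rfloor)_t$, for $c$ in the set $Z$ of Lemma 5.2. Each sequence starts at zero and has increments $0$ or $1$. The logarithm of the number of possible extended records is thus $\tilde O(M^4+TM^7)=\tilde O(M^8)$. An extended record determines $\phi=\tau_Z/T$. By (12) and Lemma 5.2,

$$\sum_{i\in E}\tau(i)\le2M^4\big(\tilde O(|R|)+Tm_0+T\,\tilde O(M^8)\big)=\tilde O(n+M^{13}).\qquad∎$$

**Proof of Theorem 2.2.** The following bounds hold with high probability in the ideal run.

- Step 1 uses $O(|R|T^2)=O(n)$ calls in all.
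- Step 2 uses $\tilde O(n+M^{13})$ calls in all, by (8) and Lemma 5.3.
- Since $|W|=\tilde O(n/M^4+M^8)$, Lemma 4.2 shows that Step 3 uses $\tilde O(T|W|M^3)=\tilde O(n+M^{12})$ calls in all.

Stop the real run and return $\emptyset$ if $R$ is empty, if a step cannot be completed, or if the total bound would be exceeded. The bound then holds for every $a$. When $a\le-\min f<2a$, Lemma 4.3 gives success probability at least $1/48-o(1)\ge1/50$.

The other work consists of sorting, maintaining the lists, and projecting onto simplices and onto boxes cut by one half-space. It is polynomial. The constructions of Theorem 3.1 and Lemma 5.2 are used only in the analysis. ∎

## 6. Remarks

**6.1. The term $n$.** A standard reduction shows that this term is necessary. For $X,Y\subseteq E$, let

$$g(S)=\min(1,|S\cap X|)+\min(1,|Y\setminus S|).$$

This function is submodular, has values in $\{0,1,2\}$, and has minimum zero exactly when $X\cap Y=\emptyset$. Two parties holding $X$ and $Y$ can answer an oracle call by exchanging two bits. Deciding disjointness with bounded error requires $\Omega(n)$ bits [12], so minimization requires $\Omega(n)$ calls. Theorem 1.1 is therefore optimal, up to logarithmic factors, for $2\le M\le n^{1/13}$.

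**6.2. The term $M^{13}$.** We have no reason to think that the exponent is best possible. It arises mainly from the clusters discarded in Theorem 3.1 and the records counted in Lemma 5.3. Both arguments use integrality, so the proof does not cover approximate minimization of real-valued functions.

**6.3. Certificates and running time.** Cunningham's algorithm [4] is deterministic and combinatorial, and it ends with a dual solution proving optimality. Ours returns only a set, which is optimal with high probability. Its work apart from oracle calls is also larger than that of [1]. We do not know whether the same number of calls can be achieved deterministically, or with a comparable amount of other work.
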